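# Nonparametric regression for first-passage data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ independent detectors which receive the same signal, each with its own noise, and which fire when signal plus noise exceeds a threshold. The noise is stationary and Gaussian, with known spectral density of order $(1+|\omega|)^{-1-2H}$, $0<H<1$. It need not be Markov. The signal has Hölder smoothness $\beta\ge2$ and is supported in a fixed interval inside the recording period. We show that the minimax risk for estimating it from the firing times, in squared supremum norm, has exact order $(\log n/n)^{2\beta/(2\beta+1-2H)}$ if $H<1/2$, and exact order $1/n$ if $H>1/2$. For $H=1/2$ we determine it up to logarithmic factors. Our estimator uses only the first spike of each detector. The lower bounds also hold for whole spike trains, if a detector restarts with fresh noise after a fixed dead time. The main tool is a stability theorem for the inverse first-passage problem with such noise. For $H\neq1/2$ we deduce that the normalized minimax risk shows stochastic resonance.

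Keywords: threshold data, inverse first-passage problem, coloured noise, minimax rate, stochastic resonance.

## 1 Introduction

A signal which stays below the threshold of a detector leaves no trace unless noise occasionally carries it across. The times at which this happens are then all that is known about the signal. A sensory neuron is the standard example, and it is natural to ask how much a population of such cells reveals through the timing of its spikes.

For constant signals, Stemmler (1996) and Greenwood et al. (1999) studied this question by means of Fisher information. Müller (2000) treated signals of unknown shape as a nonparametric regression problem. In her model the noisy signal is compared with the threshold at $n$ fixed times, with independent errors. A transformed kernel estimator then has mean squared error of order $n^{-4/5}$ for a twice continuously differentiable signal. Vimalajeewa et al. (2025) extend the method to two thresholds, again with independent errors.

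The neuron which motivates this work operates in continuous time. Its noise is correlated, and it is reset when it fires, so a spike reports a first passage rather than an exceedance at a prescribed time. We will see that this changes the rate of convergence.

We consider $n$ parallel detectors with a common input, an arrangement studied by Collins et al. (1995), or equivalently $n$ trials with one detector. The noise is a known stationary Gaussian process whose increments over a time $r$ are of order $r^H$, $0<H<1$. The signal is transient and has smoothness $\beta\ge2$. Under the assumptions of Section 2, the minimax risk in squared supremum norm has exact order

$$\Big(\frac{\log n}{n}\Big)^{2\beta/(2\beta+1-2H)}\quad\text{if }H<\tfrac12,\qquad\qquad \frac1n\quad\text{if }H>\tfrac12 .$$

The usual regression exponent appears only in the limit $H\to0$. For $H>1/2$, one spike per detector gives the whole signal at the same rate as a complete record of all $n$ noisy paths. For $H\le1/2$ this is impossible. At $H=1/2$ we obtain bounds of order $\log n/n$ and $(\log n)^3/n$, and we do not determine the power of the logarithm.

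Recovering a boundary from the law of a passage time is known as the inverse first-passage problem. For Brownian motion and diffusions, existence, uniqueness, regularity and numerical methods are treated by Zucca and Sacerdote (2009), Chen et al. (2011, 2021) and Ekström and Janson (2016). These articles rely on the Markov property. Uniqueness does not need it, by an argument going back to Loynes (1970); see Beiglböck et al. (2018, Lemma 4.4). For our non-Markov noise we know of no earlier stability estimate or rate of convergence. That the colour of the noise governs the response of model neurons to fast inputs was found by Brunel et al. (2001).

We show that the derivative of the first-passage distribution function with respect to the signal behaves like a fractional integral of order $1-H$. The number $1-H$ is the persistence exponent of fractional Brownian motion, due to Molchan (1999); see Mönch (2026) for sharp asymptotics in the rough case. We need two-sided bounds without logarithmic losses, for curved boundaries and correlations of either sign. We get them from log-concavity, which Paninski et al. (2004) used in a related model to show that the log-likelihood is concave. The fractional integral, whose kernel is not known explicitly, is then inverted by a maximum principle.

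Section 2 contains the model and the estimator. The stability theorem and the main theorem are in Section 3, and the lower bounds are derived in Section 4. Section 5 is about stochastic resonance. Two lemmas are proved in the Appendix.

## 2 Minimum Distance Estimation

Let $\epsilon(t)$, $t\in\mathbf R$, be a centered stationary Gaussian process with continuous paths and covariance function $\int e^{i\omega t}f(\omega)d\omega$. We assume that $f$ is known and that, for some $H\in(0,1)$ and positive constants $c_f$, $C_f$,

$$c_f(1+|\omega|)^{-1-2H}\le f(\omega)\le C_f(1+|\omega|)^{-1-2H}.\tag{1}$$

Examples are the Matérn processes, with $f(\omega)$ proportional to $(1+\omega^2)^{-H-1/2}$. For $H=1/2$ this is the Ornstein–Uhlenbeck process.

Fix $\beta\ge2$ and $L>0$, and let $k$ be the largest integer less than $\beta$. The class $\Sigma$ of signals consists of the $k$ times differentiable functions $s$ on $\mathbf R$ which vanish outside $[0,1]$ and satisfy $|s^{(k)}(t)-s^{(k)}(u)|\le L|t-u|^{\beta-k}$. It is convex, and compact in the supremum norm. For $s\in\Sigma$, the functions $s$, $s'$ and (almost everywhere) $s''$ are bounded by $L$.

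Let $a>0$ be the threshold and $Y=s+\epsilon$ the noisy signal. A detector started at time $v$ fires at

$$\tau=\inf\{t\ge v: Y(t)>a\}.$$

Each of $n$ independent detectors is started at time $-1$. After firing it is inactive for a fixed time $d>0$, and is then restarted with an independent copy of the noise. The data are all firing times before time $2$. If $d\ge3$, only first spikes are seen. The first firing time has distribution function

$$F_s(t)=P(\tau<t)=P\big(\max_{[-1,t]}Y>a\big),\qquad t>-1.\tag{2}$$

Choose the integer $J$ with $n/\log n\le2^J<2n/\log n$, and divide $[0,2]$ into $2^J$ equal cells. At their endpoints let $\hat F(t)$ be the proportion of detectors which have fired before $t$, and interpolate linearly. Write

$$[D]_\alpha=\sup_{0\le t<t'\le2}\frac{|D(t')-D(t)|}{(t'-t)^\alpha}.$$

Our estimator $\hat s$ is a minimizer of $[\hat F-F_s]_\alpha$ over $s\in\Sigma$. Here $\alpha=1/2$ if $H\le1/2$, and $\alpha$ is a fixed number in $(1-H,1/2)$ if $H>1/2$. A minimizer exists because $F_s(t)$ is continuous in $s$ by Lemma 3.2 below, so that the criterion is lower semicontinuous. Measurability is no issue, since $\hat F$ has finitely many possible values.

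We use some standard facts on Gaussian measures (Bogachev, 1998). The Cameron–Martin space $\mathcal H$ consists of the real functions $g(t)=\int e^{i\omega t}\hat g(\omega)d\omega$ with $\|g\|_*^2=\int|\hat g|^2/f<\infty$. There is a linear isometry $W$ of $\mathcal H$ onto the closed linear span of the noise, with $E(W(g)\epsilon(t))=g(t)$. For measurable sets $B$ of paths,

$$P(Y+g\in B)=E(\Lambda(g);Y\in B),\qquad \Lambda(g)=\exp\big(W(g)-\|g\|_*^2/2\big).\tag{3}$$

Differentiation and the Cauchy–Schwarz inequality give

$$\frac{d}{dy}P(Y+yg\in B)\Big|_{y=0}=E(W(g);Y\in B),\tag{4}$$

$$P(\epsilon+g\in B)\ge e^{-\|g\|_*^2}P(\epsilon\in B)^2.\tag{5}$$

By (1), $\mathcal H$ is the Sobolev space of order $H+1/2$. It contains all smooth functions with compact support, so the noise has full support in the continuous functions on any compact interval. We fix such a smooth function $\chi$ with $\chi=1$ on $[-2,2]$.

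We also fix a number $\theta$ with $1-H/2<\theta<\min(1,3/2-H)$. Since $\Sigma$ is bounded in the Sobolev space of order 2, the translates $s_v=s(\cdot+v)$ of $s\in\Sigma$ satisfy

$$\|s_v\|_*\le C,\qquad\|s_v-s_{v'}\|_*\le C|v-v'|^\theta.\tag{6}$$

Here and below, $c$ and $C$ are positive constants which may change from line to line. They may depend on $f,a,d,\beta,L,\alpha,\theta$ unless stated otherwise, but never on $s$ or $n$.

## 3 Stability and Asymptotic Error

We begin with two lemmas, whose proofs are in the Appendix. The first describes the noise near the firing time.

**Lemma 3.1** *Let $\|s\|_\infty,\|s'\|_\infty\le L$. Let $\tau$ be the firing time of a detector started at $v\in[-1,2)$, and let $I=[t,t')\subset[v,2]$. For $g\in\mathcal H$ with bounded derivative and $0<r\le1$,*

$$|E(W(g);\tau\in I)|\le C(1+a)\,r^{-H}\big(\|g\|_\infty+r\|g'\|_\infty\big)P(\tau\in I),\tag{7}$$

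$$E\Big(\sup_{u,u'\in I}|Y(u)-Y(u')|;\ \tau\in I\Big)\le C(1+a)|I|^HP(\tau\in I).\tag{8}$$

*In these two inequalities $C$ depends only on $f$ and $L$. If $s\in\Sigma$, $v=-1$ and $I\subset[-1/2,2]$, then also*

$$c|I|\le P(\tau\in I)\le C|I|.\tag{9}$$

The second lemma describes the derivative of $s\mapsto F_s$. Fix a Lipschitz function $\zeta$ with values in $[0,1]$ which is $0$ on $(-\infty,-1/2]$ and $1$ on $[-3/8,\infty)$. For measures, $\|\cdot\|$ denotes the total variation norm.

**Lemma 3.2** *For $s\in\Sigma$ and $t\in[-1/4,2]$ there is a positive measure $m_t$ on $[-1,t]$, of mass at most $C$, such that*

$$\frac d{dy}F_{s+yg}(t)\Big|_{y=0}=\int g\,dm_t,\qquad g\in\mathcal H.\tag{10}$$

*Let $\nu_t$ be the image of $\zeta(u)m_t(du)$ under $u\mapsto t-u$. For $t\le t'$ in $[-1/4,2]$ and $0<r\le1/8$,*

$$m_{t'}\le m_t\ \text{ on }[-1,t),\qquad|m_{t'}(\mathbf R)-m_t(\mathbf R)|\le C(t'-t),\tag{11}$$

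$$cr^{1-H}\le m_t[t-r,t]=\nu_t[0,r]\le Cr^{1-H},\tag{12}$$

$$\|\nu_{t'}-\nu_t\|\le C(t'-t)^\theta.\tag{13}$$

*Moreover, for each $l>0$ there is a $c_l>0$, not depending on $s$, such that*

$$m_1(I)\ge c_l\quad\text{for all intervals }I\subset[0,1]\text{ of length }l.\tag{14}$$

These properties suffice to invert the map $s\mapsto F_s$.

**Theorem 3.3** *Assume (1). Let $0<\alpha<1$, $s,\tilde s\in\Sigma$ and $\Delta=[F_{\tilde s}-F_s]_\alpha$. Then*

$$\|\tilde s-s\|_\infty\le\begin{cases}C\Delta&\text{if }\alpha>1-H,\\ C\Delta\log(e+1/\Delta)&\text{if }\alpha=1-H,\\ C\Delta^{\beta/(\beta+1-H-\alpha)}&\text{if }\alpha<1-H,\end{cases}$$

*where the right side is read as $0$ if $\Delta=0$.*

**Proof.** Set $g=\tilde s-s$, $M=\|g\|_\infty$ and $D=F_{\tilde s}-F_s$, and assume $M>0$. In this proof, $m_t$ and $\nu_t$ denote the averages over $y\in[0,1]$ of the measures belonging to the signals $s+yg\in\Sigma$. They again satisfy (11)–(14), and by (10),

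$$D(t)=\int g\,dm_t=\int g(t-x)\,\nu_t(dx),\qquad t\in[-1/4,2].\tag{15}$$

Since $D=0$ on $[-1/4,0]$, its Hölder constant on $[-1/4,2]$ is $\Delta$. Put

$$\kappa=\theta+H-1\in(H/2,1/2),\qquad\gamma=\alpha+H-1>-1.$$

Decreasing $\alpha$ if necessary, we may assume $\gamma\le\kappa$.

Let $\varphi_\rho$ be the $N(0,\rho^2)$ density and $\varphi=\varphi_1$. Define

$$G_\rho(t)=\rho\,(g*\varphi_\rho)'(t)=\int g(t-\rho y)\varphi'(y)dy.$$

Then $|G_\rho|\le\min(M,\rho\|g'\|_\infty)$. The heat equation and the identity $G_\rho=2G_{\rho/2}*\varphi_{\sqrt3\rho/2}$ give

$$\partial_\rho(g*\varphi_\rho)=G_\rho',\qquad\rho\,\partial_\rho G_\rho=G_\rho+\rho^2G_\rho'',\qquad\|G_\rho^{(j)}\|_\infty\le C\rho^{-j}\|G_{\rho/2}\|_\infty\quad(j\le3).\tag{16}$$

Call a positive, continuously differentiable function $w$ on $(0,1]$ a *weight* if $-1\le\rho w'(\rho)/w(\rho)\le\kappa$. For a weight, $|G_\rho(t)|/w(\rho)$ tends to zero as $\rho\to0$ or $|t|\to\infty$. Hence it attains a positive maximum on $(0,1]\times\mathbf R$.

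We need two auxiliary inequalities, which we prove last. First, at every point $(\rho,t_0)$ where this maximum is attained,

$$|G_\rho(t_0)|\le C(\Delta\rho^\gamma+M\rho^\kappa),\tag{17}$$

with $C$ not depending on the weight. Second, with $\operatorname{osc}(r)=\sup_{|t-u|\le r}|g(t)-g(u)|$,

$$\int|g|\,dm_1\le Cr^{-H/2}\operatorname{osc}(r)+\Delta/r,\qquad r=1/8,1/9,\dots\tag{18}$$

We choose the weight $w(\rho)=w_0(\rho)+M\rho^\kappa$. If $\gamma>0$, let $w_0(\rho)=\Delta\rho^\gamma$. If $\gamma\le0$, take any $h\in(0,1]$ and let

$$w_0(\rho)=\frac{\delta}{(\rho/h)^{-\kappa}+(\rho/h)^{-\gamma}},\qquad\delta=\Delta h^\gamma+h\|g'\|_\infty.$$

In the latter case, $2w_0(\rho)\ge\rho\|g'\|_\infty$ for $\rho\le h$, and $2w_0(\rho)\ge\Delta\rho^\gamma$ for $\rho\ge h$. In both cases, therefore, (17) and $|G_\rho|\le\rho\|g'\|_\infty$ show that the maximum is at most $C$. Thus $\|G_\rho\|_\infty\le Cw(\rho)$ for all $\rho\le1$. By (16), for $r\le1$,

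$$\operatorname{osc}(r)\le2\|g-g*\varphi_r\|_\infty+\|G_r\|_\infty\le C\int_0^rw(\rho)\frac{d\rho}\rho\le C(\Omega+Mr^\kappa),\tag{19}$$

where $\Omega=\int_0^1w_0(\rho)\rho^{-1}d\rho$.

We claim that $M\le C(\Omega+\Delta)$. We may assume that $M/\Omega$ exceeds a large constant. By (19), $|g|\ge M/2$ on an interval of fixed length, and so $\int|g|dm_1\ge cM$ by (14). Now (18) and (19) give

$$cM\le Cr^{\kappa-H/2}M+Cr^{-H/2}\Omega+\Delta/r.$$

Since $\kappa>H/2$, the claim follows on fixing $r$ small enough.

If $\gamma>0$, then $\Omega=\Delta/\gamma$, which gives the first assertion. If $\gamma=0$, we get $M\le C(\Delta+h)\log(e/h)$. We take $h=\min(1,\Delta)$, or let $h\to0$ if $\Delta=0$. If $\gamma<0$, then $\Omega\le C\delta$, and the interpolation inequality $\|g'\|_\infty\le CM^{1-1/\beta}$ yields

$$M\le C\big(\Delta h^\gamma+hM^{1-1/\beta}\big).$$

Taking $h$ to be a small multiple of $M^{1/\beta}$, we obtain $M^{1-\gamma/\beta}\le C\Delta$. This is the third assertion.

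*Proof of (17).* If $\rho\ge1/8$ or $t_0\notin[-1/8,9/8]$, then $|G_\rho(t_0)|\le CM\rho$, because $g$ vanishes outside $[0,1]$. So assume that neither is the case. Write $G=G_\rho$, $\nu=\nu_{t_0}$ and

$$Q(x)=1-G(t_0-x)/G(t_0).$$

Maximality in $t$ gives $0\le Q\le2$ and $Q(0)=Q'(0)=0$. Maximality in $\rho$, together with (16), gives

$$\rho^2Q''(0)=1-\rho w'(\rho)/w(\rho)\ge1/2.$$

Since $w(\rho/2)\le2w(\rho)$, we have $\|G_{\rho/2}\|_\infty\le2|G(t_0)|$, and hence $|Q'''|\le C\rho^{-3}$. So there is an absolute constant $c_1\in(0,1)$ such that on $[0,c_1\rho]$ the function $Q$ is convex and increasing, with $Q(x)\ge x^2/(8\rho^2)$.

Let $r=c_1\rho/N$ for an integer $N\ge2$. By (12), one of the intervals $[jr,(j+1)r)$, $1\le j<N$, has $\nu$-measure at most $CN^{-H}r^{1-H}$. We fix the constant $N$ so large that this bound is at most $\nu[0,r/2]/4$. With this $j$, put

$$Q_0(x)=Q(\min(x,r))\,\mathbf 1(x<(j+1)r),\qquad Q_1=Q-Q_0\qquad(x\ge0).$$

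The difference $Q_0(x+r)-Q_0(x)$ is at least $Q(r)/2$ on $[0,r/2]$, equals $-Q(r)$ on $[jr,(j+1)r)$, and is nonnegative elsewhere. Therefore

$$\int\big(Q_0(x+r)-Q_0(x)\big)\nu(dx)\ge\tfrac14Q(r)\,\nu[0,r/2]\ge c\rho^{1-H}.$$

The function $Q_1$ has values in $[0,2]$ and vanishes on $[0,r]$. By (13) and then (11),

$$\int Q_1\,d\nu\le\int Q_1\,d\nu_{t_0+r}+Cr^\theta\le\int Q_1(x+r)\,\nu(dx)+Cr^\theta.$$

Combining the two inequalities, we get

$$\frac{(\nu*G)(t_0)-(\nu*G)(t_0-r)}{G(t_0)}=\int\big(Q(x+r)-Q(x)\big)\nu(dx)\ge c\rho^{1-H}-C\rho^\theta.$$

On the other hand, (13) and (15) show that

$$|(\nu*g)(t)-D(t_0)|\le\Delta|t-t_0|^\alpha+CM|t-t_0|^\theta$$

for $|t-t_0|\le1/8$. For all other $t$ this holds because the left side is at most $CM$. As $\int\varphi'=0$, it follows that $|(\nu*G)(t)|\le C(\Delta\rho^\alpha+M\rho^\theta)$ for $|t-t_0|\le\rho$. Using $|G(t_0)|\le M$, we arrive at $\rho^{1-H}|G(t_0)|\le C(\Delta\rho^\alpha+M\rho^\theta)$, which is (17).

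*Proof of (18).* For $b>0$ let $\Psi(x)=(x^2+b^2)^{1/2}-b$. Then $\Psi(x)\ge|x|-b$ and $\int\Psi(g)dm_0=0$. Let $t_j=jr$ for $0\le j\le1/r$. The tangent of $\Psi$ at $g(t_j)$ gives a decomposition

$$\Psi(g)=a_jg+b_j+R_j,\qquad|a_j|\le1,\quad|b_j|\le b,\quad0\le R_j\le(g-g(t_j))^2/b.$$

Integrate this with respect to $m_{t_{j+1}}-m_{t_j}$. The first term contributes at most $\Delta$, by (15), and the second at most $Cbr$, by (11). By (11) and (12), the third contributes at most

$$\int_{[t_j,t_{j+1}]}R_j\,dm_{t_{j+1}}\le Cr^{1-H}\operatorname{osc}(r)^2/b.$$

Summing over $j<1/r$ gives $\int|g|dm_1\le\Delta/r+Cb+Cr^{-H}\operatorname{osc}(r)^2/b$. The choice $b=r^{-H/2}\operatorname{osc}(r)$ proves (18). □

The argument for (18) can be viewed as a smoothed, linearized form of Loynes' comparison of two barriers.

We now come to the main theorem. Let

$$R_n=\inf_{\bar s}\sup_{s\in\Sigma}E\|\bar s-s\|_\infty^2,$$

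where the infimum extends over all estimators based on the $n$ spike trains. Put

$$q=\min\Big(1,\frac{2\beta}{2\beta+1-2H}\Big),\qquad e_n=\begin{cases}(\log n/n)^q&\text{if }H\le1/2,\\ 1/n&\text{if }H>1/2.\end{cases}$$

**Theorem 3.4** *Consider the model of Section 2, with $\beta\ge2$, $d>0$ and known Gaussian noise satisfying (1). For all sufficiently large $n$,*

$$c\,e_n\le R_n\le C\,e_n\quad\text{if }H\ne\tfrac12,\qquad\qquad c\,\frac{\log n}n\le R_n\le C\,\frac{(\log n)^3}n\quad\text{if }H=\tfrac12.$$

*The upper bounds hold for $\hat s$, which uses only the first firing times.*

**Proof.** The lower bounds are the case $\sigma=1$ of Theorem 4.2 below.

For $0\le j\le J$, divide $[0,2)$ into $2^j$ equal cells. Let $V_j$ be the largest absolute difference between the empirical and the true probability that the first firing time falls into one of these cells. Splitting an interval into dyadic cells gives

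$$[\hat F-E\hat F]_\alpha\le C\max_{j\le J}2^{j\alpha}V_j.$$

By (9), $E\hat F-F_s$ has a bounded Lipschitz constant. It vanishes on the grid, so $[E\hat F-F_s]_\alpha\le C2^{-J(1-\alpha)}$.

Let $x\ge0$. By (9), Bernstein's inequality and a union bound, with probability at least $1-Ce^{-x}$ we have for all $j\le J$

$$V_j\le C\Big(\frac{j+1+x}{2^jn}\Big)^{1/2}+C\,\frac{j+1+x}n\le C(1+x)\Big(\frac{j+1}{2^jn}\Big)^{1/2}.$$

The last step uses $(j+1)2^j\le Cn$. By the definition of $\hat s$, the quantity $\Delta=[F_{\hat s}-F_s]_\alpha$ is at most $2[\hat F-F_s]_\alpha$. Hence

$$E\Delta^2\le C/n\quad\text{if }\alpha<1/2,\qquad E\Delta^2\le C\log n/n\quad\text{if }\alpha=1/2.$$

Now apply Theorem 3.3. For $H>1/2$ it gives $\|\hat s-s\|_\infty\le C\Delta$. For $H=1/2$ it gives $\|\hat s-s\|_\infty\le C(\Delta+1/n)\log n$. For $H<1/2$ it gives $\|\hat s-s\|_\infty\le C\Delta^q$, and $E\Delta^{2q}\le(E\Delta^2)^q$. □

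The upper bounds apply in particular to the mean squared error and the mean average squared error. For $\beta=2$ and $H<1/2$, the exponent $4/5$ of the model with independent errors is replaced by $4/(5-2H)$.

The exponent has a simple interpretation. On an interval of length $h$ the noise moves by about $h^H$. A bump of height $\delta$ on this interval therefore changes the firing probability there by a relative amount $\delta/h^H$, rather than $\delta$. About $nh$ spikes fall into the interval, so the bump becomes visible when $n\delta^2h^{1-2H}$ is of order one. For $H>1/2$, narrow bumps are easier to see than wide ones.

## 4 Optimality of the Rates

Fix a smooth function $\psi\ge0$ with compact support in $(0,1)$ and maximum 1. For a positive integer $N$, $h=1/N$ and $\delta>0$, let

$$g_j(t)=\delta\psi(t/h-j+1),\qquad I_j=[(j-1)h,jh),\qquad j=1,\dots,N.$$

Let $P_j$ be the law of the spike train of one detector under the signal $g_j$, and $P_0$ its law under the zero signal. Write $K$ for the Kullback–Leibler divergence and $p(a)=P(\max_{[-1,2]}\epsilon>a)$.

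**Lemma 4.1** *If $(1+a)\delta\le h$, then*

$$\frac1N\sum_{j=1}^NK(P_j,P_0)\le C(1+a)^2p(a)\,\delta^2h^{1-2H},$$

*where $C$ depends only on $f$, $d$ and $\psi$.*

**Proof.** Put $\ell=(1+a)\delta h^{-H}\le1$. Consider one run of the detector, started at $v\in[-1,2)$. Let $\mu_y$ be the law of $\min(\tau,2)$ under the signal $yg_j$, $0\le y\le1$. These signals and their derivatives are bounded by a constant depending only on $\psi$.

By (4) and (7) with $r=h$, we have $|\partial_y\mu_y(I)|\le C\ell\,\mu_y(I)$ for all $I=[t,t')\subset[v,2]$. Hence $e^{-C\ell}\mu_0\le\mu_1\le e^{C\ell}\mu_0$ on $[v,2)$. The remaining point has mass $\mu_0\{2\}\ge P(\max_{[-1,2]}\epsilon\le0)>0$. It follows that $|d\mu_1/d\mu_0-1|\le C\ell$ everywhere.

Adding $g_j$ can only advance the firing time. If the advanced time lies outside $I_j$, it equals the original one. Thus $\mu_1\le\mu_0$ outside $I_j$, and so $\|\mu_1-\mu_0\|\le C\ell\,\mu_0(I_j)$. Consequently

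$$K(\mu_1,\mu_0)\le\int\Big(\frac{d\mu_1}{d\mu_0}-1\Big)^2d\mu_0\le C\ell^2\mu_0(I_j).$$

A spike train consists of at most $\lceil3/d\rceil$ runs, so $dP_j/dP_0\le C$. By the chain rule, $K(P_j,P_0)$ is at most $C\ell^2$ times the expected number of spikes in $I_j$ under $P_0$. These expectations add up to at most $\lceil3/d\rceil p(a)$. □

For $v=-1$, the bounds in this proof and (9) give $[F_{g_j}-F_0]_\alpha\le C\delta h^{1-H-\alpha}$. Taking $\delta$ of order $h^\beta$, we see that the exponent in the third case of Theorem 3.3 cannot be improved.

With a view to Section 5 we now include a noise level. Let $R_n(\sigma)$ be the minimax risk when the noise is $\sigma\epsilon$, and put

$$\mathcal I(\sigma)=\sigma^{-2}(1+a/\sigma)^2p(a/\sigma).$$

**Theorem 4.2** *Under the assumptions of Theorem 3.4 there is a $c>0$ such that, for every $\sigma>0$,*

$$\liminf_{n\to\infty}R_n(\sigma)/e_n\ge c\,\mathcal I(\sigma)^{-q}.$$

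**Proof.** The signals $0,g_1,\dots,g_N$ have mutual distances $\delta$. Dividing signal and threshold by $\sigma$, we see from Lemma 4.1 that the average divergence for $n$ detectors is at most

$$\bar K=Cn\,\mathcal I(\sigma)\,\delta^2h^{1-2H},$$

provided that $(1+a/\sigma)\delta/\sigma\le h$. If the signals belong to $\Sigma$, the minimax risk is at least $c\delta^2$ in each of two cases: when $N=1$ and $\bar K\le C$, and when $N\ge2$ and $\bar K\le(\log N)/10$ (Tsybakov, 2009, Theorems 2.2 and 2.5).

For $H>1/2$, take $N=1$ and $\delta=(n\mathcal I(\sigma))^{-1/2}$. For $H\le1/2$, take $\delta=c_0h^\beta$, with $c_0$ so small that $g_j\in\Sigma$, and

$$N=\Big\lceil\big(C_1n\,\mathcal I(\sigma)/\log n\big)^{1/(2\beta+1-2H)}\Big\rceil,$$

with a large constant $C_1$ not depending on $\sigma$. In both cases all conditions hold for large $n$. □

## 5 The Stochastic Resonance Effect

Müller (2000) describes stochastic resonance through the asymptotic error of a particular estimator, regarded as a function of the noise level. In our model the effect can be shown for the minimax risk, so it does not depend on how the spikes are decoded. The statement covers the case $L<a$, in which all signals are subthreshold.

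**Corollary 5.1** *Under the assumptions of Theorem 3.4, let $H\ne1/2$. Then $\limsup_nR_n(\sigma)/e_n$ is finite for every $\sigma>0$, while*

$$\liminf_{n\to\infty}\frac{R_n(\sigma)}{e_n}\ge\begin{cases}c\,e^{c/\sigma^2}&\text{for }\sigma\le1,\\ c\,\sigma^{2q}&\text{for }\sigma\ge1.\end{cases}$$

**Proof.** The noise $\sigma\epsilon$ satisfies (1), so the first statement follows from Theorem 3.4. For $\sigma\ge1$ we have $\mathcal I(\sigma)\le C\sigma^{-2}$. The maximum of the noise has a Gaussian tail by Borell's inequality, so $\mathcal I(\sigma)\le Ce^{-c/\sigma^2}$ for $\sigma\le1$. Now apply Theorem 4.2. □

Thus the roughness of the noise determines the rate, and its level enters through the constant. Every sufficiently low or sufficiently high level is asymptotically worse than $\sigma=1$, by as large a factor as we like. We do not claim that the best level is unique.

## 6 Appendix

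Here we prove Lemmas 3.1 and 3.2, using the following known inequalities. By (1) and Dudley's entropy bound,

$$E\sup_{|t-u|\le r}|\epsilon(t)-\epsilon(u)|\le C_0r^H.\tag{20}$$

For a centered Gaussian variable $U$ and an event $A$, Jensen's inequality applied to $e^{yU}$ gives

$$|E(U\mid A)|\le\big(2EU^2\log(1/P(A))\big)^{1/2}.\tag{21}$$

Let $X$ be a Gaussian vector and $B$ a convex set with $P(X\in B)>0$. Then $z\mapsto P(X-z\in B)$ is log-concave (Prékopa, 1973). Moreover, for convex $\Psi$ (Hargé, 2004),

$$E\big(\Psi(X-E(X\mid X\in B))\mid X\in B\big)\le E\Psi(X-EX).\tag{22}$$

The essential step is a bound for first passage on a grid which is uniform in the mesh.

**Lemma 6.1** *Let $\|s\|_\infty,\|s'\|_\infty\le L$. Let $t_0<\dots<t_k=u$ be points of $[-1,2]$ with spacing $\eta\le1/2$. Suppose that*

$$A=\{Y(t_i)\le a\text{ for }i<k,\ Y(u)>a\}$$

*has probability at least $\eta^2$. Then, for $0<r\le3$ and $g\in\mathcal H$ with bounded derivative,*

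$$|E(W(g)\mid A)|\le C(1+a)r^{-H}\big(\|g\|_\infty+r\|g'\|_\infty\big),$$

$$E\Big(\sup_{|t-u|\le r}|Y(t)-Y(u)|\ \Big|\ A\Big)\le C(1+a)r^H.$$

*Here and in the proof, the constants depend only on $f$ and $L$.*

**Proof.** Put $Z_i=a-Y(t_i)$ for $i<k$, and $Z_k=Y(u)-a$. The Gaussian vector $Z$ is nondegenerate because $f>0$. So $z\mapsto\log P(Z\ge z)$ is smooth, concave, and decreasing in each coordinate. Let $-(\pi_0,\dots,\pi_k)$ be its gradient at $0$. Then $\pi_i\ge0$ and

$$P(Z\ge z\mid A)\le\exp\Big(-\sum_i\pi_iz_i\Big),\qquad z\ge0.\tag{23}$$

With $\lambda=\pi_k-\sum_{i<k}\pi_i$, formula (4) gives

$$E(W(g)\mid A)=\lambda g(u)+\sum_{i<k}\pi_i\big(g(u)-g(t_i)\big),\qquad g\in\mathcal H.\tag{24}$$

We group the points by their distance from $u$. For $j\ge0$ let $r_j=2^{2-j}$ and $B_j=\{i:r_j/2<u-t_i\le r_j\}$, and put

$$U_j=\sum_{i\in B_j}\pi_i\big(\epsilon(u)-\epsilon(t_i)\big),\qquad x_j=r_j^H\sum_{i\in B_j}\pi_i.$$

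Also put $U_{-1}=\lambda\epsilon(u)$, $x_{-1}=|\lambda|$ and $U=\sum_{j\ge-1}U_j$. Only finitely many terms are nonzero. By (24), $E(V\mid A)=E(VU)$ for every $V$ in the linear span of the noise.

We will show that $x_j\le C(1+a)$ for all $j$. This will follow from three estimates, in which $H_0=\min(H,1-H)/2$ and the $c_j$ are arbitrary nonnegative numbers:

$$E(UU_j)\le C+C(1+a)x_j,\tag{25}$$

$$|E(U_iU_j)|\le C2^{-H_0|i-j|}x_ix_j,\tag{26}$$

$$E\Big(\sum_jc_jU_j\Big)^2\ge c\sum_jc_j^2x_j^2.\tag{27}$$

*Proof of (25).* By (24) with $g=\chi$ and (21), $|\lambda|\le C(\log(1/\eta))^{1/2}$. If $k\ge1$, then $Z_k\le Y(u)-Y(u-\eta)$ on $A$, and (21) gives $E(Z_k\mid A)\le C\eta^H(\log(1/\eta))^{1/2}$. If $k=0$, then $E(Z_k\mid A)\le C$, since $Z_k$ is normal with fixed variance and mean at most $L$. In both cases $|E(\epsilon(u)\mid A)|\le a+C$, which is (25) for $j=-1$.

Now let $j\ge0$ with $B_j$ nonempty, so that $k\ge1$. Let $b$ be the median of $Z_k$ given $A$. Then $b\le2E(Z_k\mid A)$, and $\pi_kb\le\log2$ by (23). Hence

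$$b\sum_{i<k}\pi_i\le\log2+|\lambda|b\le C.$$

Let $v_i$ be the conditional mean of $Y(u)-Y(t_i)=Z_i+Z_k$ given $A$. By (22) and (20),

$$E\Big(\max_{i\in B_j}|Z_i+Z_k-v_i|\ \Big|\ A\Big)\le C_0r_j^H.$$

With conditional probability at least $1/4$, this maximum is at most $4C_0r_j^H$ and also $Z_k\le b$. In that event $Z_i\ge(v_i-b-4C_0r_j^H)_+$ for all $i\in B_j$. So (23) implies

$$\sum_{i\in B_j}\pi_i(v_i-b-4C_0r_j^H)_+\le\log4,\qquad\text{and hence}\qquad\sum_{i\in B_j}\pi_iv_i\le C+4C_0x_j.$$

Finally, $E(UU_j)=E(U_j\mid A)=\sum_{i\in B_j}\pi_i(v_i-s(u)+s(t_i))$, and $|s(u)-s(t_i)|\le Lr_j\le Cr_j^H$. This proves (25).

*Proof of (26).* Let $|t-u|\le r$ and $|t'-u|\le R$, where $r\le R\le4$. Using (1) and $\min(1,r|\omega|)\le(r|\omega|)^{H+H_0}$, we get

$$\big|E\big[(\epsilon(t)-\epsilon(u))(\epsilon(t')-\epsilon(u))\big]\big|\le Cr^{H+H_0}\int\frac{\min(1,R|\omega|)}{|\omega|^{1+H-H_0}}\,d\omega\le Cr^HR^H(r/R)^{H_0}.\tag{28}$$

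In the same way, $|E[(\epsilon(t)-\epsilon(u))\epsilon(u)]|\le Cr^{H+H_0}$. Summation gives (26).

*Proof of (27).* Let $V=\sum_jc_jU_j$. Since $E(VW(\chi))=c_{-1}\lambda$, we have $c_{-1}^2x_{-1}^2\le CEV^2$.

Choose a smooth function $\phi\ge0$ which is $1$ on $[1/2,1]$ and vanishes outside $[1/4,2]$. Let $\phi_j(t)=r_j^H\phi((u-t)/r_j)$. Then $|\hat\phi_j(\omega)|\le Cr_j^{1+H}(1+r_j|\omega|)^{-5}$. By (1), the inner product of $\phi_i$ and $\phi_j$ in $\mathcal H$ is bounded in absolute value by $C2^{-(1+H)|i-j|}$.

Put $S_0=\sum_{j\ge0}c_j^2x_j^2$ and $g=-\sum_{j\ge0}c_jx_j\phi_j$. Then $\|g\|_*^2\le CS_0$. Moreover $g(u)=0$, and $-g(t_i)\ge c_jx_jr_j^H$ for $i\in B_j$. Thus $S_0\le E(VW(g))\le C(S_0EV^2)^{1/2}$, and (27) follows.

We combine the three estimates by means of exponential weights, a device due to Combes and Thomas (1973). Fix $l\ge-1$. Let $c_j=e^{-\vartheta|j-l|}$ with $\vartheta>0$, and $S=\sum_jc_j^2x_j^2$. We have the identity

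$$\sum_jc_j^2E(UU_j)=E\Big(\sum_jc_jU_j\Big)^2+\frac12\sum_{i,j}(c_i-c_j)^2E(U_iU_j).$$

Here $(c_i-c_j)^2\le2c_ic_j(\cosh(\vartheta(i-j))-1)$. By (26), the last term is therefore bounded in absolute value by

$$CS\sum_{m\in\mathbf Z}2^{-H_0|m|}(\cosh(\vartheta m)-1).$$

The sum over $m$ tends to zero with $\vartheta$. For a sufficiently small fixed $\vartheta$, (25) and (27) now give $cS\le C+C(1+a)S^{1/2}$. Hence $x_l\le S^{1/2}\le C(1+a)$.

By (24),

$$|E(W(g)\mid A)|\le C(1+a)\Big(\|g\|_\infty+\sum_{j\ge0}r_j^{-H}\min\big(2\|g\|_\infty,r_j\|g'\|_\infty\big)\Big).$$

Splitting the sum at $r_j=r$ gives the first assertion. For $|t-u|\le r$, (28) and the bound following it yield

$$|E(\epsilon(t)-\epsilon(u)\mid A)|\le\sum_j\big|E\big[U_j(\epsilon(t)-\epsilon(u))\big]\big|\le C(1+a)r^H.$$

The largest deviation from these conditional means has conditional expectation at most $C_0r^H$. This follows from (22) and (20), applied to finite sets of $t$ increasing to a dense set. Since $|s(t)-s(u)|\le Lr$, the second assertion follows. □

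**Proof of Lemma 3.1.** Let $\tau_\eta$ be the first of the points $v,v+\eta,\dots$ at which $Y>a$. As $\eta$ runs through $1/2,1/4,\dots$, continuity of the paths gives $\tau_\eta\downarrow\tau$. Hence $\mathbf 1(\tau_\eta\in I)\to\mathbf 1(\tau\in I)$.

The event $\{\tau_\eta\in I\}$ is a disjoint union of $O(1/\eta)$ events of the form $A$ in Lemma 6.1. Those of probability less than $\eta^2$ have total probability $O(\eta)$. Applying Lemma 6.1 to the others and letting $\eta\to0$, we obtain (7) and (8).

For (9) we shift the observation window, in the spirit of Samorodnitsky and Shen (2013). We may assume that $I=[t,t+r)$ with $r\le1$. Write $\tau(s,v)$ for the firing time with signal $s$ and start $v$, and $\tau^0=\tau(0,-1)$. Stationarity and (3) give

$$P(\tau(s,-1+z)\in I)=E\big(\Lambda(s_z);\tau^0\in I-z\big).$$

The left side is at least $P(\tau\in I)$ for $0\le z\le1/2$, and at most $P(\tau\in I)$ for $z\le0$.

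Let $V=\max|W(s_z)|$, the maximum being over the multiples $z$ of $r$ in $[-1,1]$. For these $z$ we have $ce^{-V}\le\Lambda(s_z)\le e^V$, and the intervals $I-z$ are disjoint. By (6) and the inequalities of Dudley and Borell, $Ee^V\le C$.

Summing over the multiples of $r$ in $[0,1/2]$ gives $P(\tau\in I)\le2rEe^V$. Summing over those in $[-1,0]$ gives

$$\frac2rP(\tau\in I)\ge cE\big(e^{-V};t\le\tau^0<t+1\big)\ge c\,\frac{P(t\le\tau^0<t+1)^2}{Ee^V}.$$

The interval $[t,t+1)$ contains one of the intervals $[j/2,(j+1)/2)$, $-1\le j\le4$. By full support, $\tau^0$ falls into each of them with positive probability. This proves (9). □

**Proof of Lemma 3.2.** For a signal $s$ and a window $[v,t]\subset[-2,2]$, consider the linear functional $g\mapsto E(W(g);\max_{[v,t]}Y>a)$ on $\mathcal H$. By (4) it is nonnegative if $g\ge0$ on $[v,t]$. Comparison with $\chi$ shows that it is bounded by $\|\chi\|_*\max_{[v,t]}|g|$. By the Riesz representation theorem it is given by a positive measure $m[s,v,t]$ on $[v,t]$, of mass at most $\|\chi\|_*$. Then $m_t=m[s,-1,t]$ satisfies (10).

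*Proof of (11).* Let $g\ge0$ vanish on $[t,\infty)$. Adding $g$ to the signal can only shrink the event $\{t\le\tau<t'\}$. Hence $\int g\,dm_{t'}\le\int g\,dm_t$. The second statement follows from (7) with $g=\chi$, together with (9).

*Proof of (12) and (14).* Choose a smooth $g$ with compact support, $0\le g\le1$ and $|g'|\le C/r$, which is $1$ on $[t-r,t]$ and vanishes to the left of $t-2r$. By (7) and (9),

$$m_t[t-r,t]\le\int g\,dm_t=E(W(g);t-2r\le\tau<t)\le Cr^{1-H}.$$

For the lower bounds, let $g\in\mathcal H$ be nonnegative and put $S(y)=P(Y-yg\le a\text{ on }[-1,t])$. This function is increasing. It is log-concave, as a limit of the corresponding functions for finite grids. By (5) and full support, $S(0)\ge c$. Therefore, for $y>0$,

$$\int g\,dm_t=S'(0)\ge\frac{S(0)}y\log\frac{S(y)}{S(0)}\ge c\,\frac{S(y)-S(0)}y.\tag{29}$$

Let $I=[t-r/2,t)$. Take $g\le1$ equal to $1$ on $I$ and to $0$ on the left of $t-r$. Then $S(y)-S(0)$ is at least the probability that $\tau\in I$ and that the oscillation of $Y$ on $I$ is at most $y$. If $y$ is a sufficiently large multiple of $r^H$, this probability is at least $P(\tau\in I)/2\ge cr$, by (8) and (9). So (29) gives the lower bound in (12).

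For (14), choose finitely many smooth functions $g$, with values in $[0,1]$ and maximum 1, such that every interval of length $l$ in $[0,1]$ contains the support of one of them. Apply (29) with $t=y=1$. For $s=0$, the difference $S(1)-S(0)$ is positive by full support. By (5), it is then bounded away from zero on $\Sigma$.

*Proof of (13).* We may assume that $r=t'-t\le1/2$. By stationarity, $\nu_{t'}$ is the image of $\zeta(u+r)\,m[s_r,-1-r,t](du)$ under $u\mapsto t-u$. Replacing $\zeta(u+r)$ by $\zeta(u)$ costs at most $Cr$. It remains to change the signal and the starting time.

Let $g_0=s_r-s$, and let $g\in\mathcal H$ with $|g|\le1$. Applying (3) to difference quotients, we find

$$\Big|\int g\,d\big(m[s_r,-1-r,t]-m[s,-1-r,t]\big)\Big|\le\limsup_{y\downarrow0}\frac1yE\Big(|\Lambda(g_0)-1|;\ \big|\max_{[-1-r,t]}Y-a\big|\le y\Big).$$

The variable $\xi=W(\chi)/\|\chi\|_*$ is standard normal and independent of $\epsilon^\perp=\epsilon-\xi\chi/\|\chi\|_*$. Given $\epsilon^\perp$, the event on the right confines $\xi$ to an interval of length $2y\|\chi\|_*$.

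Write $\Lambda(g_0)=e^{b\xi-b^2/2}\Lambda^\perp$, where $|b|\le\|g_0\|_*$ and $\Lambda^\perp$ is a function of $\epsilon^\perp$ with $E|\Lambda^\perp-1|\le C\|g_0\|_*$. Then

$$\varphi(\xi)\,|\Lambda(g_0)-1|=|\varphi(\xi-b)\Lambda^\perp-\varphi(\xi)|\le|\Lambda^\perp-1|+|b|.$$

Integrating first over $\xi$, we see that the change of signal costs at most $C\|g_0\|_*$ in total variation. By (6), this is at most $Cr^\theta$.

For the starting time, let $B=\{\max_{[-1-r,-1]}Y>a\ge\max_{[-1,t]}Y\}$. Then

$$\int g\,d\big(m[s,-1,t]-m[s,-1-r,t]\big)=-E(W(g);B).$$

Adding a function $g\ge0$ which vanishes on $(-\infty,-1]$ can only shrink $B$. So the difference of the two measures is nonnegative on $(-1,t]$.

The signal vanishes before time $0$, so $B$ implies $\max_{[-1-r,-1]}\epsilon>a\ge\max_{[-1,-1/4]}\epsilon$. The law of the noise is invariant under reflection of time about $-5/8$. Hence, by (9),

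$$P(B)\le P(-1/4\le\tau^0<-1/4+r)\le Cr.$$

Now take a fixed smooth $g\ge0$ with compact support in $(-1,\infty)$ and $g=1$ on $[-1/2,2]$. By (21), the difference of the two measures has mass at most $Cr(\log(1/r))^{1/2}\le Cr^\theta$ on $[-1/2,t]$. Since $\zeta$ vanishes to the left of $-1/2$, this proves (13). □

## References

Beiglböck, M., Eder, M., Elgert, C. and Schmock, U. (2018). Geometry of distribution-constrained optimal stopping problems. *Probab. Theory Related Fields*, 172, 71–101.

Bogachev, V.I. (1998). *Gaussian Measures.* American Mathematical Society, Providence.

Brunel, N., Chance, F.S., Fourcaud, N. and Abbott, L.F. (2001). Effects of synaptic noise and filtering on the frequency response of spiking neurons. *Phys. Rev. Lett.*, 86, 2186–2189.

Chen, X., Chadam, J. and Saunders, D. (2021). Higher-order regularity of the free boundary in the inverse first-passage problem. arXiv:2112.10918.

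Chen, X., Cheng, L., Chadam, J. and Saunders, D. (2011). Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions. *Ann. Appl. Probab.*, 21, 1663–1693.

Collins, J.J., Chow, C.C. and Imhoff, T.T. (1995). Stochastic resonance without tuning. *Nature*, 376, 236–238.

Combes, J.M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34, 251–270.

Ekström, E. and Janson, S. (2016). The inverse first-passage problem and optimal stopping. *Ann. Appl. Probab.*, 26, 3154–3177.

Greenwood, P.E., Ward, L.M. and Wefelmeyer, W. (1999). Statistical analysis of stochastic resonance in a simple setting. *Phys. Rev. E*, 60, 4687–4695.

Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields*, 130, 415–440.

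Loynes, R.M. (1970). Stopping times on Brownian motion: some properties of Root's construction. *Z. Wahrsch. Verw. Gebiete*, 16, 211–218.

Molchan, G.M. (1999). Maximum of a fractional Brownian motion: probabilities of small values. *Comm. Math. Phys.*, 205, 97–111.

Mönch, C. (2026). Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion. arXiv:2607.21374.

Müller, U.U. (2000). Nonparametric regression for threshold data. *Canad. J. Statist.*, 28, 301–310.

Paninski, L., Pillow, J.W. and Simoncelli, E.P. (2004). Maximum likelihood estimation of a stochastic integrate-and-fire neural encoding model. *Neural Comput.*, 16, 2533–2561.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 335–343.

Samorodnitsky, G. and Shen, Y. (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? *Ann. Probab.*, 41, 3494–3517.

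Stemmler, M. (1996). A single spike suffices: the simplest form of stochastic resonance in model neurons. *Network: Computation in Neural Systems*, 7, 687–716.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Vimalajeewa, D., Müller, U.U. and Vidakovic, B. (2025). A multiscale approach for enhancing weak signal detection. arXiv:2510.20828.

Zucca, C. and Sacerdote, L. (2009). On the inverse first-passage-time problem for a Wiener process. *Ann. Appl. Probab.*, 19, 1319–1346.

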